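# The worst-case convergence radius of the Oseen iteration in optimal control of Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pošta and Roubíček proved that their Oseen-type iteration for the control of steady Navier-Stokes flow converges if the desired velocity $u_d$, both cost weights and all admissible controls are small. We find how far this can be relaxed on $C^3$ domains and convex polygons, for the zero initial guess and in the worst case over closed convex control sets containing zero. The largest permissible $L^2$-norm of $u_d$ is determined for all viscosities $\nu$ and all weights, up to constants depending only on the domain. In two dimensions, for controls in a fixed $L^2$-ball and tracking weight $\alpha\to\infty$, the threshold is asymptotically $\|u_d\|^2\log\alpha=8\pi\nu^2$. Below it, the iteration converges to the unique global minimizer. Above it, the iteration can cycle although the reduced cost is strongly convex, and there are also problems with two global minimizers.

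**Key Words.** Incompressible flow, steady state, Oseen iteration, control constraints, counterexamples, sharp logarithmic inequality.

**AMS Subject Classification:** 49K20, 49M05, 35Q30, 76D55, 90C55.

## 1 Introduction

Optimal control of steady viscous flow leads to nonconvex problems, which are usually solved through a sequence of linear-quadratic ones. Their optimality conditions were studied by Gunzburger, Hou and Svobodny [1], Málek and Roubíček [2], Roubíček and Tröltzsch [3], and Tröltzsch and Wachsmuth [4], among others. We consider the problem

$$
(\mathcal P)\quad\begin{cases}\text{Minimize}& J(u,f):=\displaystyle\int_\Omega\Big(\frac\alpha2|u-u_d|^2+\frac\beta2|\operatorname{rot}u|^2+\frac12|f|^2\Big)dx\\[1mm] \text{subject to}&(u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\quad \operatorname{div}u=0,\quad u|_\Gamma=0,\quad f\in\mathcal F_{\rm ad},\end{cases}
$$

on a bounded domain $\Omega\subset\mathbb R^n$, $n=2,3$, with boundary $\Gamma$.

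Pošta and Roubíček [5] proposed to freeze the convecting velocity and to compensate for this by a linear term in the cost. Oseen iterations of this kind underlie the solvers of Pearson [6], Heidel and Wathen [7], and Leveque and Pearson [8]. By [5, Prop. 2.4], the iteration is contractive if $\alpha$, $\beta$, $u_d$ and $\mathcal F_{\rm ad}$ are all small. The proof requires in particular $\alpha+\beta\le C(\Omega)\nu^2$, whereas accurate tracking calls for large $\alpha$. We know of no published result that decides which of these restrictions are needed.

A similar gap exists for uniqueness of the optimal control. Sufficient smallness conditions are given in [2, 3] and, for semilinear equations, by Ahmad Ali, Deckelnick and Hinze [9]. Pighin [10] and Christof and Hafemeyer [11] showed that nonlinear tracking problems can have several global minimizers, but did not locate the size of the data at which this begins.

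In this paper we obtain matching bounds for both questions. We assume that $\Omega$ is of class $C^3$ or a convex polygon, start the iteration from zero, and take the worst case over closed convex sets $\mathcal F_{\rm ad}\ni0$. Up to constants, the weights then enter only through

$$
\lambda:=\frac{\alpha}{\nu^2+\beta+\nu\sqrt\alpha}.\tag{1.1}
$$

The critical $L^2$-norm of $u_d$ is of order $\nu/\lambda$ for small $\lambda$. For large $\lambda$ it is of order $\nu\lambda^{-1/4}$ if $n=3$, and $\nu(\log\lambda)^{-1/2}$ if $n=2$. In the last case, for controls in a fixed $L^2$-ball, it is asymptotic to $\nu(4\pi/\log\lambda)^{1/2}$, whatever the domain. The same laws govern convergence from all initial guesses to one limit under fixed small box constraints.

The result is stated in Section 2. Section 3 estimates the convective term by means of a sharp logarithmic inequality for the strain of a no-slip Stokes flow. Section 4 proves convergence below the threshold, and Section 5 constructs the examples above it.

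We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and $\|\cdot\|_p$ for the $L^p$-norm. Further, $V$ is the space of solenoidal fields in $W^{1,2}_0(\Omega;\mathbb R^n)$, $H$ is its $L^2$-closure, $P$ is the orthogonal projection onto $H$, and $N_2$ is the constant in $\|v\|\le N_2\|\nabla v\|$ on $V$.

## 2 The Oseen algorithm and its radius of convergence

Our standing assumptions, with some $R\in(0,\infty]$, are

$$\Omega\text{ is of class }C^3,\text{ or }n=2\text{ and }\Omega\text{ is a convex polygon},\tag{2.1a}$$
$$\nu>0,\quad\alpha>0,\quad\beta\ge0,\quad u_d\in L^2(\Omega;\mathbb R^n),\tag{2.1b}$$
$$\mathcal F_{\rm ad}\subset L^2(\Omega;\mathbb R^n)\text{ is closed and convex},\quad0\in\mathcal F_{\rm ad},\quad\|f\|\le R\text{ on }\mathcal F_{\rm ad}.\tag{2.1c}$$

A polygon is placed so that it rests on a horizontal side; this matters only for the box (2.6) below. Uniqueness of the state is not assumed, and $(\mathcal P)$ is a minimization over pairs $(u,f)$.

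Let $A$ be the Stokes operator and $X$ its domain. Under (2.1a), $X=V\cap W^{2,2}$, and each $\phi\in X$ has a pressure $p$ such that

$$
-\Delta\phi+\nabla p=A\phi,\qquad\|\phi\|_{W^{2,2}}+\|\nabla p\|\le C(\Omega)\|A\phi\|;\tag{2.2}
$$

see Temam [12, Ch. I, §2] and Kellogg and Osborn [13]. We put

$$
b(u,v,w):=((u\cdot\nabla)v,w),\quad N(u,v):=A^{-1}P(u\cdot\nabla)v,\quad q(u,v):=\alpha(u,v)+\beta(\nabla u,\nabla v).
$$

On $V$ we have $b(u,v,w)=-b(u,w,v)$ and $\|\operatorname{rot}v\|=\|\nabla v\|$.

Given $\bar z=(\bar u,\bar w)\in V\times V$, one step of the algorithm solves

$$
(\mathcal P_{LQ})\quad\text{Minimize }J(u,f)+b(u,\bar u,\bar w)\text{ over }u\in V,\ f\in\mathcal F_{\rm ad}\text{ subject to (2.3a)}.
$$

Its unique solution and the adjoint state $w\in V$ are characterized by

$$\nu(\nabla u,\nabla v)+b(\bar u,u,v)=(f,v)\qquad\forall v\in V,\tag{2.3a}$$
$$\nu(\nabla w,\nabla v)+b(\bar u,v,w)+b(v,\bar u,\bar w)+q(u,v)=\alpha(u_d,v)\qquad\forall v\in V,\tag{2.3b}$$
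$$(f-w,f'-f)\ge0\qquad\forall f'\in\mathcal F_{\rm ad}.\tag{2.3c}$$

This is the system [5, (2.15)–(2.17)]. It corresponds to the plus sign in $(\mathcal P_{LQ})$, although the preprint of [5] prints a minus sign in the cost. We set $M\bar z:=z=(u,w)$. The fixed points of $M$ are the solutions of the first-order conditions for $(\mathcal P)$.

The mapping $M$ is also defined on $X\times H$. Its first component always lies in $X$, because $\nu I+N(\bar u,\cdot)$ is an injective compact perturbation of $\nu I$ on $X$. In particular, all weak Navier-Stokes solutions lie in $X$.

Let $(u^*,w^*)$ be a fixed point with control $f^*$, let $(u,f)$ be any admissible pair, and put $U=u-u^*$, $F=f-f^*$. Testing (2.3b) by $U$ and the two state equations by $w^*$ gives the increment formula, cf. [2, 9],

$$
J(u,f)-J(u^*,f^*)=(f^*-w^*,F)+\tfrac12\|F\|^2+\tfrac12q(U,U)+b(U,U,w^*).\tag{2.4}
$$

With $\lambda$ from (1.1), define

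$$
\delta_*:=\nu\,\frac{1+\lambda}{\lambda\,\omega},\qquad\omega:=\begin{cases}\sqrt{\log(2+\lambda)}&\text{if }n=2,\\(1+\lambda)^{1/4}&\text{if }n=3.\end{cases}\tag{2.5}
$$

For $i=1,2,3$, let $\delta_i$ be the supremum of those $\delta$ for which the $i$-th of the following properties holds whenever $\|u_d\|\le\delta$:

1. For every $\mathcal F_{\rm ad}$ satisfying (2.1c), the sequence $M^k(0,0)$ converges in $V\times V$.
2. For every $\mathcal F_{\rm ad}$ satisfying (2.1c), $(\mathcal P)$ has exactly one global minimizer.
3. For the single set
$$\mathcal F_{\rm ad}=\{f:\ |f_j(x)|\le\gamma\text{ a.e.},\ j=1,\dots,n\},\tag{2.6}$$
the iterates converge in $V\times V$ to the same fixed point from every initial guess.

**Proposition 2.1** *Let (2.1) hold. There are $c,C,\gamma_0>0$, depending only on $\Omega$, such that for $0<\gamma\le\gamma_0\nu^2$ and $i=1,2,3$:*

(i) *For all $\nu,\alpha,\beta$ and all $R\in(0,\infty]$,*
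$$c\,\delta_*\le\delta_i\le C\,\delta_*.$$

(ii) *If $n=2$ and $\nu$, $\gamma$ and $R<\infty$ are fixed, then*
$$\delta_i^2\log\lambda\to4\pi\nu^2$$
*whenever $\alpha,\beta$ vary so that $\lambda\to\infty$. In particular, $\delta_i^2\log\alpha\to8\pi\nu^2$ as $\alpha\to\infty$ with $\beta$ fixed.*

The proof is completed in Section 5.

**Remark 2.2** Under (2.1), the smallness of $\beta$ and of $\mathcal F_{\rm ad}$ required in [5] is thus unnecessary for convergence from zero. A larger $\beta$ even increases $\delta_*$. On the other hand, no positive bound on $\|u_d\|$ works for all $\alpha$, however small $R$ is.

The substitution $(u,u_d)\to\nu(u,u_d)$, $(f,w,\alpha,\beta)\to\nu^2(f,w,\alpha,\beta)$ reduces $(\mathcal P)$ and (2.3) to unit viscosity and preserves $\lambda$. **From now on $\nu=1$.** Unless stated otherwise, constants depend only on $\Omega$.

## 3 Estimates of the convective term

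We use the Hilbert norm $\|v\|_X^2:=\|Av\|^2+q(v,v)$ and the parameters

$$
\mu:=1+\beta+\sqrt\alpha,\qquad m:=\alpha+\mu,\qquad\ell:=(\mu/m)^{1/2}=(1+\lambda)^{-1/2}.
$$

Then $\delta_*=m/(\alpha\omega)$ and $\ell^{1-n/2}\le C\omega$. Since $\lambda\le\sqrt\alpha$, we also have $\mu^{-1/2}\le\ell\le1$.

If $v\in V$ and $\|\nabla v\|^2\le\|g\|\|v\|$, the Friedrichs and Young inequalities give

$$
m\|v\|^2+\mu\|\nabla v\|^2\le c_0^2\big(\|g\|^2+q(v,v)\big).\tag{3.1}
$$

Take $g=Av$ and use (2.2) with the Gagliardo-Nirenberg and Morrey inequalities. For $\|v\|_X\le1$ we get

$$
\|v\|\le c_0m^{-1/2},\qquad\|v\|_4\le C\mu^{-1/2}\ell^{1-n/4},\qquad\|v\|_\infty+\|\nabla v\|_4\le C\ell^{1-n/4}.\tag{3.2}
$$

Now let $\phi\in X$ with $\|A\phi\|\le1$, and extend it to $\mathbb R^n$ with $\|\phi\|_{W^{2,2}}\le C$. Let $G(x,r)$ be the mean of the matrix $\nabla\phi=(\partial_j\phi_i)$ over the ball $B(x,r)$. Then

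$$
\|\nabla\phi-G(\cdot,\ell)\|\le C\ell,\qquad|G(x,\ell)|\le C\omega.\tag{3.3}
$$

The first bound is the usual estimate for averaging. The second follows by Hölder's inequality from $\|\nabla\phi\|_6\le C$ if $n=3$, and from $\|\nabla\phi\|_p\le C\sqrt p$ with $p=2+\log(1/\ell)$ if $n=2$.

In the plane we need the best constant for the symmetric part of $G$. The next estimate is of the type of Moser [14] and Brezis and Gallouet [15]. As in the scalar inequality of Chang and Yang [16], the boundary is worse than the interior by a factor of two.

**Proposition 3.1** *Let $n=2$, let (2.1a) hold, and let $\|A\phi\|\le1$. For all $x\in\Omega$, $0<\ell\le1$ and unit vectors $\xi$,*

$$
|\xi\cdot G(x,\ell)\xi|\le\Big(\frac{\log(1/\ell)}{8\pi}\Big)^{1/2}+C.\tag{3.4}
$$

**Proof.** We repeatedly use the following consequence of Poincaré's inequality:

$$
\text{the mean of }\nabla\phi\text{ over }\Sigma\subset B(x,Cr),\ |\Sigma|\ge r^2/C,\text{ equals }G(x,r)+O(1).\tag{3.5}
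$$

*Step 1: discs and half-discs.* Let $S_r$ be the disc $B(0,r)$ or its upper half, and put $\Theta=2\pi$ or $\Theta=\pi$, respectively. In this step, $\phi$ is any solenoidal field on $S_{r_2}$, vanishing on the diameter in the second case. We assume $\|\nabla^2\phi\|+\|\nabla p\|\le C$ and put $g=-\Delta\phi+\nabla p$.

For the disc, let $L_r$ be the mean of $\nabla\phi$ over $S_r$. For the half-disc, keep the entry $(1,2)$ of this mean and replace the other entries by zero. The discarded derivatives, $\partial_1\phi$ and $\partial_2\phi_2=-\partial_1\phi_1$, vanish on the diameter. Hence, in both cases, $L_r$ is trace-free and the Poincaré and Friedrichs inequalities give

$$
\|\nabla\phi-L_r\|_{L^2(S_r)}\le Cr,\qquad\|\phi-a_r-L_rx\|_{L^2(S_r)}\le Cr^2.\tag{3.6}
$$

Here $a_r$ is a constant vector, equal to zero for the half-disc. Put $D_r:=\frac12\big((L_r)_{12}+(L_r)_{21}\big)$.

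In polar coordinates $(r,\vartheta)$, consider the stresslet

$$
k:=\frac{\sin2\vartheta}{r}\,e_r,\qquad p_k:=\frac{2\sin2\vartheta}{r^2}.
$$

It satisfies $-\Delta k+\nabla p_k=0$ and $\operatorname{div}k=0$ away from the origin, and $k=0$ on the $x_1$-axis.

Fix a radial $\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,1/2)$. Put $\zeta_r=\zeta(\cdot/r)$ and, away from the origin, $T_r:=-\Delta(\zeta_rk)+\nabla(\zeta_rp_k)$. For $r_1\le r_2$, integration by parts produces no boundary terms and yields

$$
\int_{S_{r_2}}g\cdot k\,(\zeta_{r_2}-\zeta_{r_1})=I(r_2)-I(r_1),\qquad I(r):=\int_{S_r}\big(\phi\cdot T_r-p\,k\cdot\nabla\zeta_r\big).
$$

The function $k\cdot\nabla\zeta_r$ is $O(r^{-2})$ and has zero mean on $S_r$, so the pressure term is $O(1)$. Since $|T_r|\le Cr^{-3}$, (3.6) allows us to replace $\phi$ by $a_r+L_rx$ with an error $O(1)$. The constant $a_r$ contributes nothing, because $T_r$ is odd.

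For $\varphi=L_rx$, Green's formula reduces $\int_{S_r}\varphi\cdot T_r$ to an integral over a small circle or semicircle, namely

$$
\int\big(\varphi\cdot\partial_rk-k\cdot\partial_r\varphi-p_k\,\varphi\cdot e_r\big)\,ds=-4\int_0^\Theta\sin2\vartheta\;(e_r\cdot L_re_r)\,d\vartheta=-2\Theta D_r.
$$

Thus $I(r)=-2\Theta D_r+O(1)$. As $\int|g||k|$ over $S_{r_1}\setminus S_{r_1/2}$ is $O(1)$, we obtain

$$
|D_{r_1}-D_{r_2}|\le\frac1{2\Theta}\int_{S_{r_2}\setminus S_{r_1}}|g||k|+C,\qquad\int_{S_{r_2}\setminus S_{r_1}}|k|^2=\frac\Theta2\log\frac{r_2}{r_1}.\tag{3.7}
$$

*Step 2: interior scales.* Return to the given $\phi$, with $p$ from (2.2), and let $d=\max(\ell,\operatorname{dist}(x,\Gamma))$. If $d>\ell$, apply (3.7) on $B(x,d)$, with axes in which $\xi=(e_1+e_2)/\sqrt2$. This gives

$$
\big|\xi\cdot(G(x,\ell)-G(x,d))\xi\big|\le\Big(\frac{\log(d/\ell)}{16\pi}\Big)^{1/2}\|A\phi\|_{L^2(\Omega\cap B(x,d))}+C.\tag{3.8}
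$$

For $d=\ell$ this is trivial.

*Step 3: boundary scales.* We claim that

$$
|\xi\cdot G(x,d)\xi|\le\Big(\frac{\log_+(1/d)}{8\pi}\Big)^{1/2}\|A\phi\|_{L^2(\Omega\setminus B(x,d))}+C.\tag{3.9}
$$

Let $x_0\in\Gamma$ be nearest to $x$. For a $C^3$ domain, let $r_2\le1$ be a small fixed radius. For a polygon, let $r_2\le1$ be a small fixed multiple of the distance from $x_0$ to the nearest vertex, so that $\Omega\cap B(x_0,r_2)$ is a half-disc. In both cases,

$$
|G(x_0,r)|\le C\qquad\text{for }r\ge r_2/4.\tag{3.10}
$$

This is clear when $r$ is bounded below. At a vertex $x'$, the derivative of $\phi$ along each adjacent side vanishes on that side, and the two directions span $\mathbb R^2$. Friedrichs' inequality therefore gives $\|\nabla\phi\|_{L^2(\Omega\cap B(x',r))}\le Cr$ for small $r$, and (3.10) follows from (3.5).

If $4d\ge r_2$, then (3.9) follows from (3.10) and (3.5). Let $4d<r_2$. Choose coordinates with origin $x_0$ in which $\Omega$ is locally $\{x_2>h(x_1)\}$, with $h(0)=h'(0)=0$. The map $\Phi(y)=(y_1,y_2+h(y_1))$ preserves area, sends $S_{r_2}$ into $\Omega$, and satisfies $|y|/2\le|\Phi(y)|\le2|y|$ there.

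The pair $\tilde\phi=(\phi_1,\phi_2-h'\phi_1)\circ\Phi$, $\tilde p=p\circ\Phi$ satisfies the hypotheses of Step 1 on the half-disc. By the chain rule,

$$
\big|-\Delta\tilde\phi+\nabla\tilde p-(A\phi)\circ\Phi\big|\le C|y|\,(|\nabla^2\phi|+|\nabla p|)\circ\Phi+C(|\nabla\phi|+|\phi|)\circ\Phi .
$$

The integral of the right-hand side against $|k|\le1/|y|$ is $O(1)$, since $\nabla\phi\in L^4$ and $1/|y|\in L^{4/3}(S_1)$.

Also, $\nabla\tilde\phi-(\nabla\phi)\circ\Phi$ is bounded by $C|y||\nabla\phi|\circ\Phi+C$, whose mean over $S_r$ is $O(1)$. By (3.5) and (3.6), the matrices $L_r$ of $\tilde\phi$ thus equal $G(x_0,r)+O(1)$. Hence $D_{r_2}=O(1)$ and, because $|2\xi_1\xi_2|\le1$,

$$|\xi\cdot G(x,d)\xi|\le|D_{4d}|+C.$$

The set $\Phi(S_{r_2}\setminus S_{4d})$ does not meet $B(x,d)\subset B(x_0,2d)$. So (3.7) with $r_1=4d$ and $\Theta=\pi$ proves (3.9).

Finally, add (3.8) and (3.9) and use the Cauchy-Schwarz inequality in $\mathbb R^2$. As $\log(d/\ell)+\log_+(1/d)\le\log(1/\ell)+C$, this gives (3.4). $\square$

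With all suprema taken over the unit ball of $X$, put

$$
K:=\sup_{u,v}\|N(u,v)\|_X,\qquad K_0:=\sup_v\|N(v,v)\|_X,
$$
$$
\varepsilon(u):=\sup_v\max\big(\|N(u,v)\|_X,\|N(v,u)\|_X\big)\qquad(u\in X).
$$

**Proposition 3.2** *Under (2.1a,b),*

$$K\le C\omega\,m^{-1/2},\tag{3.11}$$
$$2\sqrt\alpha\,K_0\le\Big(\frac{\log(1+\lambda)}{4\pi}\Big)^{1/2}+C\qquad\text{if }n=2,\tag{3.12}$$
$$\varepsilon(u)\le C\big(\|u\|_4+\ell^{1-n/4}\|\nabla u\|\big)\le C\|\nabla u\|.\tag{3.13}$$

**Proof.** Let $\|u\|_X,\|v\|_X\le1$ and $N=N(u,v)$. By (3.2),

$$
\|AN\|+\sqrt\beta\,\|\nabla N\|\le\|u\|_4\|\nabla v\|_4+\sqrt\beta\,\|u\|_4\|v\|_4\le Cm^{-1/2}\ell^{1-n/2}.
$$

The norm $\|N\|$ is the supremum of $(N,A\phi)=-\int_\Omega v\cdot(\nabla\phi)u$ over $\|A\phi\|\le1$. Replacing $\nabla\phi$ by $G(\cdot,\ell)$ changes this integral by at most

$$C\ell\|u\|_4\|v\|_4\le Cm^{-1}\ell^{1-n/2}.$$

The new integral is at most $C\omega/m$ by (3.2) and (3.3), which proves (3.11). If $n=2$ and $u=v$, we estimate it instead by (3.4) and $\|v\|^2\le1/\alpha$. This proves (3.12).

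For (3.13), let $u\in X$ be arbitrary. Use $\|AN(u,v)\|\le\|u\|_4\|\nabla v\|_4$ and $\|AN(v,u)\|\le\|v\|_\infty\|\nabla u\|$ together with (3.2). For either order of the arguments, duality gives $\|\nabla N\|\le C\|u\|_4\|\nabla v\|$ and $\|N\|\le C\|u\|_4\|v\|$. $\square$

## 4 The algorithm below the threshold

As in [5], we use Banach's principle. The difference is that $q$ is kept in the norm instead of being treated as a perturbation. On $X\times H$ we take the complete norm

$$
|z|:=\max\big(\|u\|_X,\tfrac12\|w\|_*\big),\qquad\|w\|_*:=\sup_{\|v\|_X\le1}(w,Av).
$$

Note that $|b(u,v,w)|=|(w,AN(u,v))|\le\|N(u,v)\|_X\|w\|_*$.

We begin with a linear estimate. Suppose that $U\in X$, $W\in H$ and $F\in L^2$ satisfy

$$
\|F\|^2\le(W,F),\qquad\|U-A^{-1}PF\|_X\le a_1,\qquad|(W,Av)+q(U,v)|\le a_2\|v\|_X\quad\forall v\in X.
$$

For $Y=A^{-1}PF$ we have $\|Y\|_X^2\le(W,AY)+q(Y,Y)\le(a_1+a_2)\|Y\|_X$. Since also $\|W\|_*\le a_2+\|U\|_X$, it follows that

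$$
|(U,W)|\le2a_1+a_2.\tag{4.1}
$$

By (2.3c), the condition $\|F\|^2\le(W,F)$ holds for the difference of two solutions of (2.3). It also holds for a single solution, because $0\in\mathcal F_{\rm ad}$.

Put $\sigma:=c_0\alpha m^{-1/2}\|u_d\|$, so that $|\alpha(u_d,v)|\le\sigma\|v\|_X$. Let $z_S=(u_S,w_S):=M(0,0)$, which solves the Stokes control problem. Equation (2.3a) reads $u+N(\bar u,u)=A^{-1}Pf$. Applying (4.1) to $z=M\bar z$ and to $z-z_S$, we get

$$
|z|\le\sigma+\varepsilon(\bar u)\big(4|z|+2|\bar z|\big),\qquad|z-z_S|\le\varepsilon(\bar u)\big(4|z|+2|\bar z|\big).\tag{4.2}
$$

In particular, $|z_S|\le\sigma$. Finally, define

$$
\varepsilon:=\sup\{\varepsilon(u):\ \|u\|_X\le4\sigma,\ \|\nabla u\|\le N_2R\},\qquad\kappa:=2K_0\|w_S\|_*+48K\sigma\varepsilon .
$$

**Proposition 4.1** *There are $c_1,R_0>0$, depending only on $\Omega$, with the following property. Let (2.1) hold and let*

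$$
\kappa+12\varepsilon<1,\qquad\ell^{1-n/2}m^{-1/2}\sigma\le c_1.\tag{4.3}
$$

*Then $M^k(0,0)$ converges geometrically in $X\times V$ to a fixed point, which gives the unique global minimizer of $(\mathcal P)$. If $R\le R_0$, the iterates converge to this point from every initial guess.*

**Proof.** *Contraction.* Consider the closed set

$$
Z:=\{z\in X\times H:\ |z-z_S|\le12\varepsilon\sigma,\ \|\nabla u\|\le N_2R\}.
$$

It contains $z_S$. On $Z$ we have $|z|\le2\sigma$ and $\varepsilon(u)\le\varepsilon<1/12$. For $\bar z\in Z$, (4.2) gives first $|M\bar z|\le2\sigma$ and then $|M\bar z-z_S|\le12\varepsilon\sigma$. Testing (2.3a) by $u$ gives $\|\nabla u\|\le N_2R$. Thus $M(Z)\subset Z$.

If $w,w'$ are second components of points of $Z$, then

$$
|b(U,v,w)+b(v,U,w')|\le\kappa\|U\|_X\|v\|_X.\tag{4.4}
$$

Indeed, for $w=w'=w_S$ the form is symmetric, so its norm is determined on the diagonal and is at most $2K_0\|w_S\|_*$. Each of the two remainders has norm at most $24K\sigma\varepsilon$.

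Let $z_j=M\bar z_j$ with $\bar z_j\in Z$, and write $(U,W)=z_1-z_2$, $(\bar U,\bar W)=\bar z_1-\bar z_2$, $F=f_1-f_2$. Then

$$
A^{-1}PF-U=N(\bar u_1,U)+N(\bar U,u_2),
$$
$$
-(W,Av)-q(U,v)=b(\bar u_1,v,W)+b(v,\bar u_1,\bar W)+b(\bar U,v,w_2)+b(v,\bar U,\bar w_2).
$$

With $d=|z_1-z_2|$ and $\bar d=|\bar z_1-\bar z_2|$, estimate (4.1) applies with $a_1=\varepsilon(d+\bar d)$ and $a_2=2\varepsilon(d+\bar d)+\kappa\bar d$. Hence

$$
d\le\frac{\kappa+4\varepsilon}{1-4\varepsilon}\,\bar d,
$$

and the factor is less than one. So the iterates converge geometrically in $X\times H$ to a fixed point $(u^*,w^*)\in Z$. Testing the difference of the adjoint equations by $w_{k+1}-w^*$ gives the same convergence for $w_k$ in $V$.

*Global optimality.* Let $(u,f)$ be admissible with $J(u,f)\le J(0,0)$, and put $e^2=\|f\|^2+q(u,u)$. By (3.1) with $g=f$, we have $e^2\le2\alpha(u_d,u)\le2\sigma e$, so $e\le2\sigma$. The Gagliardo-Nirenberg inequality, the bound $\|\nabla u\|^2\le\|u\|\|Au\|$ and (3.1) give

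$$
\|(u\cdot\nabla)u\|\le C\|u\|^{2-n/2}\|\nabla u\|^{n/2-1}\|Au\|\le C\ell^{1-n/2}m^{-1/2}\sigma\|Au\|.
$$

For small $c_1$ this is at most $\frac12\|Au\|$. Therefore $\|Au\|\le2\|f\|$, $\|u\|_X\le4\sigma$ and $\varepsilon(u)\le\varepsilon$.

For $U=u-u^*$ and $F=f-f^*$ we have $A^{-1}PF-U=N(u^*,U)+N(U,u)$. It follows that

$$\|F\|^2+q(U,U)\ge(1-2\varepsilon)^2\|U\|_X^2 .$$

Now (2.4), (2.3c) and (4.4) yield

$$
J(u,f)-J(u^*,f^*)\ge\frac12\Big(1-\frac{\kappa}{(1-2\varepsilon)^2}\Big)\big(\|F\|^2+q(U,U)\big).
$$

This is positive unless $(u,f)=(u^*,f^*)$. Since $(0,0)$ is among the pairs considered, $(u^*,f^*)$ is the unique global minimizer.

*Arbitrary initial guesses.* By (3.13), we can choose $R_0$ so that $\|\nabla u\|\le N_2R_0$ implies $\varepsilon(u)\le1/24$. After the first step, (4.2) then gives $|z_{k+1}|\le\frac65\sigma+\frac1{10}|z_k|$. If $\sigma=0$, then $z_k\to0$. Otherwise $|z_k|\le2\sigma$ for all large $k$, and the second inequality in (4.2) shows that the iterates enter $Z$. $\square$

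**Proposition 4.2** *Under (2.1), condition (4.3) holds in each of the following cases:*

(i) *$\|u_d\|\le c\,\delta_*$, with a small $c=c(\Omega)>0$;*

(ii) *$n=2$, $R<\infty$, $\|u_d\|^2\log\lambda\le4\pi\theta^2$ with $0<\theta<1$, and $\lambda$ exceeds a number depending on $\Omega,R,\theta$.*

**Proof.** By (3.11), both $K\sigma$ and $\ell^{1-n/2}m^{-1/2}\sigma$ are at most $C\|u_d\|/\delta_*$. As $\varepsilon\le4K\sigma$ and $\kappa\le4K\sigma+48K\sigma\varepsilon$, case (i) follows.

In case (ii), $K\sigma\le C$ and $m^{-1/2}\sigma\le c_0\|u_d\|\to0$ as $\lambda\to\infty$. The fields in the definition of $\varepsilon$ satisfy $\|u\|_4^2\le C\|u\|\|\nabla u\|\le CR\|u_d\|$. Thus (3.13) gives

$$\varepsilon\le C\big(\sqrt{R\|u_d\|}+R\sqrt\ell\,\big)\to0 .$$

It remains to estimate $w_S$ without losing a constant. Put $y=\alpha(\alpha+\beta A)^{-1}Pu_d$; if $\beta=0$, we regard $q$ as a form on $H$. Then

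$$(w_S,Av)=q(y-u_S,v),\qquad q(y-u_S,u_S)=(w_S,f_S)\ge0,$$

where $f_S$ is the control belonging to $z_S$. Hence

$$
\|w_S\|_*^2\le q(y-u_S,y-u_S)\le q(y,y)\le\alpha\|u_d\|^2 .
$$

Together with (3.12), this gives $\kappa\le\theta+o(1)$, uniformly in the remaining data. $\square$

## 5 The algorithm above the threshold

All our examples use an adjoint state that is a strong shear on a small ball, and a control that excites an oblique wave in that ball.

Let $\eta>0$, $\phi\in X$ and $0\ne g=g_2e_2$ with $g_2\in C_c^\infty(\Omega)$. We call $(\phi,g)$ an *$\eta$-pair* if $\phi_2=0$ on $\operatorname{supp}g$ and $v:=A^{-1}Pg$ satisfies

$$
Q\ge(1+\eta)E,\qquad\text{where}\quad Q:=2b(v,v,\phi),\quad E:=\|g\|^2+q(v,v).\tag{5.1}
$$

**Proposition 5.1** *Let (2.1a,b) hold.*

(i) *For all $\alpha,\beta$ there is a $\frac12$-pair with $\|A\phi\|\le C\alpha\delta_*$ and $|\operatorname{supp}\phi|\le C\omega^{-2}$.*

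(ii) *Let $n=2$ and $1<\theta\le2$. There are $\eta>0$ and, for all large $\lambda$, $\eta$-pairs such that $\|A\phi\|^2\log\lambda\le4\pi\theta^2\alpha^2$ and $|\operatorname{supp}\phi|\log\lambda\to0$.*

**Proof.** Fix $0<\eta\le1/2$. In this proof, constants may depend on $\eta$.

*Step 1: the shear.* For every small $\rho$ we construct $\phi^\rho\in X$ which, after a translation of coordinates, equals $x_2e_1$ on a ball of radius $\rho$ in $\Omega$. With some $s_0>0$, it will satisfy

$$
|\operatorname{supp}\phi^\rho|\le C\rho^{2s_0},\qquad\|A\phi^\rho\|^2\le\begin{cases}2\pi(1+2\eta)/\log(1/\rho)&\text{if }n=2,\\C\rho&\text{if }n=3.\end{cases}\tag{5.2}
$$

For $n=3$, put the origin in $\Omega$ and take $\phi^\rho=\rho\,\phi^1(\cdot/\rho)$. Here $\phi^1$ is smooth, solenoidal, compactly supported, and equal to $x_2e_1$ on the unit ball. Then (5.2) holds with $s_0=3/2$.

For $n=2$ we adapt Moser's truncated logarithm [14]. Choose $s_0>0$ and a smooth function $\chi$ with $\chi=0$ on $(-\infty,s_0]$, $\chi=1$ on $[1,\infty)$ and $\int(\chi')^2\le1+\eta$. Put $\Lambda=\log(1/(8\rho))$. On the upper half-plane define

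$$
\psi_0=\tfrac12y_2^2\,\chi,\qquad p_0=\vartheta\,\chi'/\Lambda,
$$

where $\chi$ and its derivatives are evaluated at $\Lambda^{-1}\log(1/r)$, $r=|y|$. Then

$$
\Delta\psi_0=\chi-\frac{2\chi'}\Lambda\sin^2\vartheta+\frac{\chi''}{2\Lambda^2}\sin^2\vartheta .
$$

With $\nabla^\perp=(\partial_2,-\partial_1)$ and the stresslet $k$ of Section 3, this gives

$$
-\Delta\nabla^\perp\psi_0+\nabla p_0=\frac{2\chi'}{\Lambda}\,k+O\Big(\frac1{\Lambda^2r}\Big).\tag{5.3}
$$

The left-hand side vanishes unless $8\rho\le r\le(8\rho)^{s_0}$. Its squared $L^2$-norm is therefore $2\pi\Lambda^{-1}\int(\chi')^2+O(\Lambda^{-2})$.

Put the origin at a lowest point of $\overline\Omega$ that is not a vertex. The inner normal there is $e_2$. With $\Phi$ and $h$ as in Proposition 3.1, let $\psi=\psi_0\circ\Phi^{-1}$ and $p=p_0\circ\Phi^{-1}$, extended by zero. Then $\nabla^\perp\psi\in X$. We have

$$|\nabla^j\psi_0|\le Cr^{2-j}\ \ (j\le3),\qquad|\nabla p_0|\le C/r,\qquad|\nabla\Phi-I|\le Cr.$$

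So the change of variables alters (5.3) by a bounded function supported on a set of area $O(\rho^{2s_0})$.

On $B(4\rho e_2,2\rho)\subset\Omega$ we have $\psi=\frac12(x_2-h(x_1))^2$. The $j$-th derivatives of $\psi-\frac12x_2^2$ are $O(\rho^{3-j})$ there, for $j\le3$. Multiply this difference by a cut-off at scale $\rho$, supported in that ball and equal to one on $B(4\rho e_2,\rho)$, and subtract the product from $\psi$. This alters (5.3) by $O(\rho)$ in $L^2$.

Let $\phi^\rho$ be $\nabla^\perp$ of the resulting function. Since $\|A\phi^\rho\|\le\|-\Delta\phi^\rho+\nabla p\|$, we obtain (5.2).

*Step 2: the wave.* For $\Psi\in C_c^\infty(B(0,1))$, put

$$v=\nabla\partial_2\Psi-(\Delta\Psi)e_2,\qquad g=(\Delta^2\Psi)e_2.$$

Then $v$ is solenoidal and $-\Delta v-g$ is a gradient. Take $\Psi=j^{-2}\Psi_0\cos(j(x_1+x_2))$ with a fixed test function $\Psi_0\ne0$. Then

$$v=(e_2-e_1)\Psi_0\cos(j(x_1+x_2))+O(1/j),$$

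so we can fix $j$ such that $-2\int v_1v_2\ge(1-\eta)\|v\|^2>0$.

Translate and dilate $\Psi$ to the ball from Step 1, with $\rho=L\ell$, and define $v,g$ by the same formulas. Then $Av=Pg$ and

$$
2b(v,v,\phi^\rho)=-2\int v_1v_2\ge(1-\eta)\|v\|^2 .
$$

Since $\alpha$, $\beta\ell^{-2}$ and $\ell^{-4}$ are all at most $m$,

$$
E\le\big(\alpha+C\beta\rho^{-2}+C\rho^{-4}\big)\|v\|^2\le m\big(1+CL^{-2}+CL^{-4}\big)\|v\|^2 .
$$

Thus $(\phi,g)$ is an $\eta$-pair for

$$
\phi:=\frac{1+\eta}{1-\eta}\,m\big(1+CL^{-2}+CL^{-4}\big)\,\phi^\rho .
$$

For (i), take $\eta=1/2$ and a small fixed $L$. Then (5.2) gives $\|A\phi\|\le Cm/\omega=C\alpha\delta_*$ and the bound on the support. For (ii), take first $\eta$ small, then $L$ large, and let $\lambda\to\infty$. The assertion follows from (5.2), because $m/\alpha\to1$ and $\log(1/\rho)/\log\lambda\to1/2$. $\square$

The first two examples have a single actuator of bounded amplitude. They differ essentially by the sign of the target. This parallels Bock's observation [17] that local convergence of the Gauss-Newton method is tied to stability of the minimizer under reflection of the residual.

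**Proposition 5.2** *Let $(\phi,g)$ be an $\eta$-pair and $\mathcal F_{\rm ad}=\{sg:\ 0\le s\le t\}$. For all small $t>0$ there are targets $u_d^\pm$, with $\|u_d^\pm\|\to\|A\phi\|/\alpha$ as $t\to0$, such that:*

(i) *For $u_d^+$, the reduced cost is strongly convex, and its minimizer is $s=t/2+O(t^2)$. Yet the controls generated from the zero initial guess are $tg,\,0,\,tg,\,0,\dots$*

(ii) *For $u_d^-$, both $0$ and $tg$ are globally optimal controls.*

**Proof.** Here the $O$-terms may depend on $\alpha,\beta,\phi,g$. For $\tau$ in a bounded interval, put

$$
\alpha u_d^\pm=\pm A\phi+t\tau\,v/\|v\|^2 .
$$

As $(A\phi,v)=(\phi,g)=0$, we have

$$
\alpha(u_d^\pm,v)=t\tau,\qquad\alpha(u_d^\pm,N(v,v))=\pm Q/2+O(t).\tag{5.4}
$$

For small $s$, the state belonging to $sg$ is unique and depends smoothly on $s$ in $V$, with $u(s)=sv-s^2N(v,v)+O(s^3)$. By (5.4), the reduced cost $j(s)=J(u(s),sg)$ satisfies

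$$
j'(0)=-t\tau,\qquad j''(s)=E\pm Q+O(t)\quad\text{on }[0,t].\tag{5.5}
$$

(i) Take $\tau=(E+Q)/2$, so that $E<\tau<Q$. The assertions about $j$ follow from (5.5).

The first step of the algorithm minimizes $\frac12Es^2-t\tau s$ on $[0,t]$. Since $\tau>E$, it gives $s=t$. Hence $u_1=tv$, and $w_1=\phi+O(t)$ in $V$ by (2.3b).

In the second step, the state belonging to $sg$ is $sv_t$, where $v_t+tN(v,v_t)=v$. Thus $v_t=v-tN(v,v)+O(t^2)$. The cost in $(\mathcal P_{LQ})$ is a convex quadratic function of $s$, and its slope at $s=0$ is

$$
-\alpha(u_d^+,v_t)+t\,b(v_t,v,w_1)=t(Q-\tau)+O(t^2)>0 .
$$

So $f_2=0$ and $u_2=0$. As $M(0,\bar w)$ does not depend on $\bar w$, the third iterate equals the first.

(ii) By (5.5), $j$ is strictly concave and

$$j(t)-j(0)=t^2\big(\tfrac12(E-Q)-\tau+O(t)\big).$$

This expression is continuous in $\tau$, positive at $\tau=E-Q$ and negative at $\tau=0$. We choose $\tau$ where it vanishes. $\square$

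In the last example, the admissible set is prescribed in advance.

**Proposition 5.3** *Let (2.1a,b) hold and let $\mathcal F_{\rm ad}$ be the box (2.6), with $0<\gamma\le\gamma_0(\Omega)$. For all $\alpha,\beta$ there is a target with $\|u_d\|\le C\delta_*$ for which $M$ has at least two fixed points, one of them not a local minimizer. If $n=2$, $\gamma$ is fixed and $\lambda\to\infty$, such targets exist with $\|u_d\|^2\log\lambda\le4\pi+o(1)$.*

**Proof.** For small $\gamma_0$, the state is unique and depends smoothly on the control, by (3.13) and the implicit function theorem. A global minimizer exists by the direct method. It satisfies the first-order conditions [5, Prop. 2.1] and so gives a fixed point of $M$. It therefore suffices to construct a fixed point that is not a local minimizer.

Take a pair from Proposition 5.1. Let $w^*=-\phi$, let $f^*$ be the pointwise projection of $w^*$ onto the box, and let $u^*$ be its state. Then

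$$
a:=\|f^*\|\le\gamma\sqrt{n\,|\operatorname{supp}\phi|}.
$$

As $\|(u^*\cdot\nabla)u^*\|\le Ca\|Au^*\|$, we have $\|Au^*\|\le2a$ for small $\gamma_0$. Define the target by

$$
\alpha u_d:=Aw^*-(u^*\cdot\nabla)w^*+(\nabla u^*)^\top w^*+(\alpha+\beta A)u^* .
$$

Then (2.3) holds with $\bar z=z=(u^*,w^*)$, and

$$
\|u_d\|\le(1+Ca)\|A\phi\|/\alpha+Ca\,m/\alpha .
$$

In case (i) of Proposition 5.1, $a\le C/\omega$, and hence $\|u_d\|\le C\delta_*$. In case (ii), $a^2\log\lambda\to0$, and hence $\limsup\|u_d\|^2\log\lambda\le4\pi\theta^2$. Here $\theta>1$ is arbitrarily close to one.

The second components of $f^*$ and $w^*$ vanish on $\operatorname{supp}g$. Therefore $f^*+sg$ is admissible for small $|s|$, and $(f^*-w^*,g)=0$. By (2.4), its cost $j(s)$ satisfies

$$
j'(0)=0,\qquad j''(0)=\|g\|^2+q(U,U)-2b(U,U,\phi),
$$

where $U+N(u^*,U)+N(U,u^*)=v$. By (3.13), $\|U-v\|_X\le Ca\|v\|_X$, and $\|v\|_X^2\le E$. By (3.2) and (3.11),

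$$K\|\phi\|_*\le C\omega\|A\phi\|/m\le C.$$

Consequently,

$$
j''(0)\le E-Q+CaE\le(Ca-\eta)E .
$$

This is negative in case (i) if $\gamma_0$ is small, and in case (ii) if $\lambda$ is large. $\square$

**Proof of Proposition 2.1.** Propositions 4.1 and 4.2 give all the lower bounds. For $\delta_3$ we apply them with $R=\gamma\sqrt{n|\Omega|}\le R_0$. Propositions 5.1 and 5.2 give the upper bounds for $\delta_1$ and $\delta_2$, since $t\|g\|\le R$ for small $t$. Proposition 5.3 gives those for $\delta_3$. In part (ii) we finally let $\theta\to1$. $\square$

**Remark 5.4** The logarithmic law does not extend to all the Lipschitz domains admitted in [5]. The proof of Proposition 5.2 works in $V$ on any such domain, and uses only $\phi\in D(A)$, $Av=Pg$, $(\phi,g)=0$ and $Q>E$.

At a re-entrant corner of a polygon, the homogeneous no-slip Stokes system has a solution homogeneous of some degree $\varsigma\in(\frac12,1)$, see Dauge [18]. Cutting off its stream function gives $\phi^0\in D(A)$ with $(A\phi^0,v)=0$ for all solenoidal test fields $v$ near the corner. Take a wave as in Proposition 5.1, polarized along a compressed direction of the strain of $\phi^0$, dilate it about the corner to a scale comparable with $\ell$, and put $g=-\Delta v$. Then $b(v,v,\phi^0)\ge c\ell^{\varsigma-1}\|v\|^2$ and $E\le Cm\|v\|^2$. With $\phi$ a suitable multiple of $\phi^0$, we get $\delta_1,\delta_2\le C\lambda^{-(1-\varsigma)/2}$ for $\lambda\ge1$.

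**Remark 5.5** For $n=3$, and for $R=\infty$, Proposition 2.1 gives the order of the threshold but not its constant. Moreover, all our examples use control constraints. For the particular choice $\mathcal F_{\rm ad}=L^2(\Omega;\mathbb R^n)$ made in the computations of [5], we have shown that $\|u_d\|\le c\,\delta_*$ is sufficient for convergence, and we do not claim that it is necessary.

## References

[1] M.D. Gunzburger, L. Hou and T.P. Svobodny, Analysis and finite element approximation of optimal control problems for the stationary Navier-Stokes equations with distributed and Neumann controls, Math. Comp. 57 (1991), 123–151.

[2] J. Málek and T. Roubíček, Optimization of steady flows for incompressible viscous fluids, in: Applied Nonlinear Analysis, Kluwer/Plenum, New York, 1999, 355–372.

[3] T. Roubíček and F. Tröltzsch, Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations, Control Cybernet. 32 (2003), 683–705.

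[4] F. Tröltzsch and D. Wachsmuth, Second-order sufficient optimality conditions for the optimal control of Navier-Stokes equations, ESAIM Control Optim. Calc. Var. 12 (2006), 93–119.

[5] M. Pošta and T. Roubíček, Optimal control of Navier-Stokes equations by Oseen approximation, Comput. Math. Appl. 53 (2007), 569–581. Numbering refers to Nečas Center Preprint 2007-013.

[6] J.W. Pearson, Preconditioned iterative methods for Navier-Stokes control problems, J. Comput. Phys. 292 (2015), 194–207.

[7] G. Heidel and A. Wathen, Preconditioning for boundary control problems in incompressible fluid dynamics, arXiv:1511.07375.

[8] S. Leveque and J.W. Pearson, Parameter-robust preconditioning for Oseen iteration applied to stationary and instationary Navier-Stokes control, SIAM J. Sci. Comput. 44 (2022); arXiv:2108.00282.

[9] A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016); arXiv:1503.07086.

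[10] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, J. Eur. Math. Soc. 25 (2023); arXiv:2002.04485.

[11] C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, Math. Control Relat. Fields 12 (2022); arXiv:2007.08250.

[12] R. Temam, Navier-Stokes Equations: Theory and Numerical Analysis, North-Holland, Amsterdam, 1977.

[13] R.B. Kellogg and J.E. Osborn, A regularity result for the Stokes problem in a convex polygon, J. Funct. Anal. 21 (1976), 397–431.

[14] J. Moser, A sharp form of an inequality by N. Trudinger, Indiana Univ. Math. J. 20 (1971), 1077–1092.

[15] H. Brezis and T. Gallouet, Nonlinear Schrödinger evolution equations, Nonlinear Anal. 4 (1980), 677–681.

[16] S.-Y.A. Chang and P.C. Yang, Conformal deformation of metrics on $S^2$, J. Differential Geom. 27 (1988), 259–296.

[17] H.G. Bock, Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen, Bonner Math. Schriften 183, Bonn, 1987.

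[18] M. Dauge, Stationary Stokes and Navier-Stokes systems on two- or three-dimensional domains with corners. Part I: Linearized equations, SIAM J. Math. Anal. 20 (1989), 74–97.
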